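# An optimal inertial cutting-plane method for monotone weak vector equilibrium problems with a finite gap

Claude

*Autonomous unpublished manuscript*

**Abstract** We study monotone weak vector equilibrium problems with $m$ criteria in a real Hilbert space, without assuming compactness or the existence of a strong solution. We assume instead that some unknown scalarization has Minty gap at most $\Delta$ at the starting point. An inertial proximal method that learns its weights by cutting planes then finds an $\varepsilon$-solution, with a certifying weight, in $O(m\Delta r^{-1}\varepsilon^{-2}\ln(G/\varepsilon))$ resolvent evaluations for small $\varepsilon$. Here $r$ is the resolvent parameter and $G$ is a growth constant. The iterates converge strongly if the feasible set is bounded. For every proper ordering cone, the bound is optimal in infinite dimension, up to an absolute constant, among deterministic resolvent methods with bounded queries. The gap assumption holds for every weakly solvable mixed problem with inverse strongly monotone operators. For unconstrained variational inequalities with such operators, $O(\varepsilon^{-4})$ evaluations suffice independently of $m$, whereas one additional split or fixed point constraint forces deterministic methods to use at least order $\varepsilon^{-(m-1)}$.

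**Keywords** Vector equilibrium problem · Inertial proximal method · Cutting planes · Oracle complexity · Strong convergence

**Mathematics Subject Classification** 47H05 · 47J25 · 90C29 · 90C60

## 1 Introduction

Vector equilibrium problems describe decisions that are judged by several criteria at once. Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $H$. Let $P\subset\mathbb R^m$, $m\ge2$, be a proper cone (closed, convex, pointed and with nonempty interior), and fix $e\in\operatorname{int}P$. Given $\Theta:C\times C\to\mathbb R^m$, a point $x\in C$ is a *strong solution* if $\Theta(x,y)\in P$ for all $y\in C$. It solves the Weak Vector Equilibrium Problem (WVEP) if
$$\Theta(x,y)\notin-\operatorname{int}P,\qquad\forall y\in C. \tag{1}$$
The set of *weights* and the *scalarizations* of $\Theta$ are
$$B=\{\lambda\in\mathbb R^m:\langle\lambda,e\rangle=1,\ \langle\lambda,p\rangle\ge0\ \ \forall p\in P\},\qquad \Theta_\lambda=\langle\lambda,\Theta\rangle .$$
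Each $\Theta_\lambda$ defines an equilibrium problem in the sense of Blum and Oettli [3], whose solution set we denote by $EP(\lambda)$. For convex data, the strong solutions form the intersection of the sets $EP(\lambda)$ and the weak solutions form their union.

Shan and Huang [20] approached strong solutions through the vector resolvent, which assigns to $z\in H$ a point $x=K_rz\in C$ with
$$\Theta(x,y)+\frac er\langle y-x,x-z\rangle\in P,\qquad\forall y\in C. \tag{2}$$
Kazmi et al. [12] applied it to split problems. Aremu et al. [2] added an inertial term in order to gain speed. For a split mixed vector equilibrium problem with fixed point constraints, they studied the strong convergence of
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=K_r^{F_1}(I-\xi A^*(I-K_s^{F_2})A)w_n,\end{cases}$$
followed by a viscosity step, on compact sets.

**Remark 1.1** If (2) has a solution for every $z$, then pairing it with $\lambda\in B$ shows that $K_r$ is the resolvent of every $\Theta_\lambda$. All the sets $EP(\lambda)$ then equal $Fix(K_r)$. Hypotheses that make (2) solvable therefore exclude any conflict between the criteria.

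Extragradient methods such as [11] avoid (2), but assume a point $p$ with $\Theta(y,p)\in-P$ for all $y$. In the monotone setting this is again a strong solution. Conflicting criteria are well understood in vector optimization, where $\Theta(x,y)=\Phi(y)-\Phi(x)$ and $\Phi$ is a descent function [4, 8, 22]. A general monotone bifunction has no such function.

One can also fix a weight and use an optimal scalar method [7, 13, 15, 19], but the chosen scalar problem may have no approximate solution. For example, let $C=H=\mathbb R^m$ and $\Theta_\lambda(x,y)=\langle\lambda-\mu,y-x\rangle$ with $\mu\in B$ unknown. Only weights within $\varepsilon$ of $\mu$ achieve accuracy $\varepsilon$, so a list of weights prepared in advance needs order $\varepsilon^{-(m-1)}$ entries.

We ask how fast (1) can be solved when the criteria conflict and the right weight is unknown. The key observation is that the *Minty gap* of the starting point $u\in C$,
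$$\operatorname{gap}(\lambda)=\sup_{x\in C}\Theta_\lambda(x,u),$$
is convex in $\lambda$. An inertial proximal run with weight $\lambda$ either makes fast progress or produces a point $x$ at which $\Theta_\lambda(x,u)$ is large. In the second case, the single vector $\Theta(x,u)$ separates $\lambda$ from all weights with a small gap. Under the standard assumptions (A1)–(A4) below, we prove the following.

1. If some weight has gap at most $\Delta$, then the cost of solving (1) is linear in $m$. On bounded sets the method also converges strongly (Theorem 3.2).
2. For small $\varepsilon$ and $\dim H=\infty$, the complexity of finding an $\varepsilon$-solution and a certifying weight, by deterministic resolvent methods with bounded queries, is of exact order
$$(m-1)\,\frac{\Delta}{r\varepsilon^2}\,\ln\frac G\varepsilon$$
for every $P$ (Theorem 3.4 and Corollary 3.5).
3. For mixed problems with inverse strongly monotone operators, the existence of one weak solution is enough (Corollary 3.6). For unconstrained variational inequalities of this kind, there is a polynomial bound independent of $m$ (Theorem 3.7). With a split or fixed point constraint, the deterministic cost is exponential in $m$ (Theorem 3.8).

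To our knowledge, these are the first bounds polynomial in $m$ for non-potential problems (1) that require neither a strong solution nor a known solvable scalarization.

Several ingredients are classical. The inner iteration is Halpern's [10], in Kim's inertial form [13], and the weights are updated by the centroid method [14, 17]. The principle of either certifying a point or cutting it off appears in algorithms for the Minty condition [1, 21]. Those algorithms cut in a finite-dimensional decision space, whereas we cut in the space of weights. Theorem 3.7 uses the perceptron argument [18] and an averaging idea of Brézis and Haraux [5]. The lower bounds use resisting oracles [16] and shift operators as in [19].

## 2 Preliminaries

Throughout, $r>0$ and $u\in C$ are fixed, $d=m-1$, and $\ln_+t=\max\{0,\ln t\}$. We assume that

- (A1) $\Theta(x,x)=0$ for all $x\in C$;
- (A2) $\Theta(x,y)+\Theta(y,x)\in-P$ for all $x,y\in C$;
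- (A3) $\Theta(x,\cdot)$ is continuous and $P$-convex, that is, each $\Theta_\lambda(x,\cdot)$ is convex;
- (A4) $\Theta(\cdot,y)$ is continuous on line segments.

**Lemma 2.1** [3, 6] *For $\lambda\in B$ and $z\in H$, there is a unique $x=J_\lambda z\in C$ such that*
$$\Theta_\lambda(x,y)\ge\frac1r\langle z-x,y-x\rangle,\qquad\forall y\in C. \tag{3}$$
*The mapping $J_\lambda$ is firmly nonexpansive, and $Fix(J_\lambda)=EP(\lambda)$.*

**Definition 2.2** A pair $(x,\lambda)\in C\times B$ is an *$\varepsilon$-solution* if
$$\Theta_\lambda(x,y)\ge-\varepsilon\|y-x\|,\qquad\forall y\in C.$$
The weight $\lambda$ then certifies that $\Theta(x,y)+\varepsilon\|y-x\|e\notin-\operatorname{int}P$ for all $y\in C$.

**Lemma 2.3**

(i) *The solution set of (1) is $\bigcup_{\lambda\in B}EP(\lambda)$.*

(ii) *If $\|z-J_\lambda z\|\le r\varepsilon$, then $(J_\lambda z,\lambda)$ is an $\varepsilon$-solution.*

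(iii) *If $(z,\lambda)$ is an $\varepsilon$-solution, then $\|z-J_\lambda z\|\le r\varepsilon$.*

*Proof* A point $x$ solves (1) exactly when the convex set $\Theta(x,C)+P$ misses $-\operatorname{int}P$, so (i) follows by separation. Part (ii) follows from (3). For (iii), put $x=J_\lambda z$. Then
$$\|z-x\|^2/r\le\Theta_\lambda(x,z)\le-\Theta_\lambda(z,x)\le\varepsilon\|z-x\|.\qquad\square$$

**Definition 2.4** For $\Delta,G>0$, the class $\mathcal C(\Delta,G)$ consists of the problems $(C,\Theta)$ with $u\in C$ that satisfy (A1)–(A4) and

- (G1) there is $\mu\in B$ with $\Theta_\mu(x,u)\le\Delta$ for all $x\in C$;
- (G2) $\Theta_\lambda(x,u)\le\Delta+G\|x-u\|$ for all $x\in C$ and $\lambda\in B$.

Condition (G2) always holds for some $G$. Indeed, $B$ is compact, so (A1) and (A3) give $\tau>0$ such that $\Theta_\lambda(u,y)\ge-\Delta$ whenever $\lambda\in B$ and $\|y-u\|\le\tau$. Convexity and (A2) then yield (G2) with $G=\Delta/\tau$.

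For $\delta\in(0,1]$, put $B^\delta=(1-\delta)\mu+\delta B$. Conditions (G1) and (G2) give
$$\Theta_\nu(x,u)\le\Delta+\delta G\|x-u\|,\qquad\forall x\in C,\ \nu\in B^\delta. \tag{4}$$

The set $B$ is a $d$-dimensional convex body in the hyperplane $\langle\lambda,e\rangle=1$. We need two standard facts about such bodies.

**Lemma 2.5** *Let $B_0=B$, let $\lambda_s$ be the centroid of $B_s$, and let*
$$B_{s+1}=\{\nu\in B_s:\ell_s(\nu)\le\ell_s(\lambda_s)\},$$
*where $\ell_s$ is affine. If $\ell_s<\ell_s(\lambda_s)$ on $B^\delta$ for $s=0,\dots,K-1$, then $K\le3d\ln(1/\delta)$.*

*Proof* Each $\ell_s$ is nonconstant. By Grünbaum's theorem [9], a half-space whose boundary passes through the centroid contains at most $2/3$ of the volume of a convex body. Since $B^\delta\subset B_K$, we get $\delta^d\le(2/3)^K$. $\square$

**Lemma 2.6** *There are affine coordinates $t_1,\dots,t_d$ on the hyperplane in which $[0,1]^d\subset B\subset[-d,d]^d$.*

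*Proof* Take a simplex of maximal volume in $B$, with barycentric coordinates $\beta_0,\dots,\beta_d$. Replacing its $i$th vertex by $\nu$ multiplies its volume by $|\beta_i(\nu)|$, so $|\beta_i|\le1$ on $B$. Set $t_i=d\beta_i$. $\square$

Part (i) of the next lemma is known [7, 13, 15]. We include its short proof.

**Lemma 2.7** *Let $J:H\to H$ be firmly nonexpansive. Let $z_1=u$ and*
$$x_j=Jz_j,\qquad v_j=\frac{z_j-x_j}{r},\qquad z_{j+1}=\frac{u+j(2x_j-z_j)}{j+1}. \tag{5}$$

(i) *For every $j$, $\;jr\|v_j\|^2\le\langle v_j,u-x_j\rangle$.*

(ii) *If $\langle v_i,u-x_i\rangle\le\Lambda$ for all $i\le j$, then $\|x_j-u\|$ and $\|z_{j+1}-u\|$ are at most $2\sqrt{jr\Lambda}$.*

(iii) *If $Fix(J)\neq\emptyset$, then $x_j$ converges strongly to the projection of $u$ onto $Fix(J)$.*

*Proof* Translate so that $u=0$. Then $(j+1)(x_{j+1}+rv_{j+1})=j(x_j-rv_j)$. With $b=(j+1)rv_{j+1}+jrv_j$, this reads
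$$j(x_{j+1}-x_j)=-x_{j+1}-b,\qquad(j+1)(x_{j+1}-x_j)=-x_j-b.$$
Put $V_j=j^2r\|v_j\|^2+j\langle v_j,x_j\rangle$. Pair the first identity with $(j+1)v_{j+1}$ and the second with $jv_j$, and subtract. Firm nonexpansiveness gives
$$V_j-V_{j+1}=j(j+1)\langle v_{j+1}-v_j,x_{j+1}-x_j\rangle\ge0.$$
Since $V_1=0$, (i) follows.

By induction, $z_{j+1}=-\frac{2r}{j+1}\sum_{i\le j}iv_i$. Also $x_j=z_j-rv_j$. Both norms in (ii) are therefore at most $\frac{2r}{j}\sum_{i\le j}i\|v_i\|$, and (i) gives $ir\|v_i\|\le\sqrt{ir\Lambda}$. This proves (ii).

Finally, Wittmann's theorem [23] states that Halpern's iteration with coefficients $1/(j+1)$ converges strongly to the fixed point nearest to $u$, for any nonexpansive mapping with a fixed point. Apply it to $2J-I$ and use the continuity of $J$. $\square$

## 3 Main results

Eliminating $u$ from two consecutive steps of (5) gives the inertial recursion in the following method.

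**Algorithm 3.1** The input is $u$, $r$ and $\Delta$. Set $B_0=B$. For $s=0,1,\dots$, perform the following *run*. Let $\lambda$ be the centroid of $B_s$, put $x_0=z_0=z_1=u$, and compute for $j=1,2,\dots$
$$\begin{cases}x_j=J_\lambda z_j,\qquad v_j=(z_j-x_j)/r,\\[2pt] z_{j+1}=x_j+\dfrac{j-1}{j+1}(x_j-x_{j-1})+\dfrac{j-1}{j+1}(z_{j-1}-x_{j-1}).\end{cases}$$
As soon as $\Theta_\lambda(x_j,u)>2\Delta$, end the run and set
$$B_{s+1}=\{\nu\in B_s:\Theta_\nu(x_j,u)\le\Theta_\lambda(x_j,u)\}.$$

Each step uses one resolvent and one value of $\Theta$. We do not count the computation of centroids, which takes place in dimension $d$.

**Theorem 3.2** *Let $(C,\Theta)\in\mathcal C(\Delta,G)$.*

(i) *For every $\varepsilon>0$, Algorithm 3.1 produces a step with $\|v_j\|\le\varepsilon$, and hence an $\varepsilon$-solution $(x_j,\lambda)$, within*
$$\left\lceil\frac{2\Delta}{r\varepsilon^2}\right\rceil\left(1+3(m-1)\ln_+\frac{4G}{\varepsilon}\right) \tag{6}$$
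*steps in total.*

(ii) *If $C$ is bounded, then there are finitely many runs, and the iterates converge strongly to a solution of (1).*

*Proof* For (i), let $n=\lceil2\Delta/(r\varepsilon^2)\rceil$, and consider the steps that precede the first one with $\|v_j\|\le\varepsilon$.

**Step 1** *The runs are short.* By (3) with $y=u$ and Lemma 2.7(i), each of these steps satisfies
$$jr\varepsilon^2<jr\|v_j\|^2\le\langle v_j,u-x_j\rangle\le\Theta_\lambda(x_j,u). \tag{7}$$
Thus a run made of such steps ends at some $j\le n$.

**Step 2** *The runs are few.* Suppose that such a run ends at step $j$, and put $\Lambda=\Theta_\lambda(x_j,u)>2\Delta$. All earlier values in this run are at most $2\Delta$. Hence Lemma 2.7(ii) and (7) give
$$\|x_j-u\|\le2\sqrt{jr\Lambda}\le2\Lambda/\varepsilon .$$
Take $\delta=\min\{1,\varepsilon/(4G)\}$. By (4),
$$\Theta_\nu(x_j,u)\le\Delta+\Lambda/2<\Lambda,\qquad\forall\nu\in B^\delta .$$
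By Lemma 2.5, at most $3d\ln_+(4G/\varepsilon)$ such runs can be completed. Together with Step 1, this proves (i).

**Step 3** *Strong convergence.* Suppose that $\|x-u\|\le D$ on $C$, with $D>0$, and take $\delta=\min\{1,\Delta/(GD)\}$. At the end of any run, (4) gives
$$\Theta_\nu(x_j,u)\le2\Delta<\Theta_\lambda(x_j,u),\qquad\forall\nu\in B^\delta.$$
By Lemma 2.5, some run never ends. Its resolvent is a nonexpansive self-mapping of the bounded, closed and convex set $C$, so it has a fixed point by Browder's theorem. Lemmas 2.7(iii) and 2.3(i) finish the proof. $\square$

**Remark 3.3** Knowledge of $\Delta$ can be avoided. Give every run a fixed length $n$, and cut at the $x_j$ that maximizes $\Lambda=\Theta_\lambda(x_j,u)$. Let $\eta>0$. If $\|v_n\|>\sqrt{\Delta/(nr)}+\eta$, then $\sqrt\Lambda>\sqrt\Delta+\eta\sqrt{nr}$, and so
$$\Lambda>\Delta+\eta\sqrt{nr\Lambda}\ge\Delta+\tfrac\eta2\|x_j-u\|.$$
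By (4) and Lemma 2.5, one of the first $1+3d\ln_+(2G/\eta)$ runs ends with $\|v_n\|\le\sqrt{\Delta/(nr)}+\eta$.

The bound (6) is the cost of one scalar problem multiplied by the cost of searching $B$. One might hope to reuse work between runs and replace this product by a sum. We show next that this is impossible.

A *resolvent method* is a deterministic procedure that knows $H,P,e,u,r,\Delta,G$ and $\varepsilon$, and learns about $(C,\Theta)$ only through

- *calls* $(\lambda,z)\mapsto J_\lambda z$, with $\lambda\in B$ and $z\in H$ chosen adaptively;
- values $\Theta(x,y)$, free of charge, for $x,y$ in the convex hull of $u$ and the points returned so far.

It outputs a pair $(x,\lambda)$. We require its query points and its output to lie in a ball about $u$, whose radius $D$ may depend on the known data in any way. No linear span condition is imposed. By Lemma 2.7(ii), Algorithm 3.1, stopped when $\|v_j\|\le\varepsilon$, is a resolvent method.

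**Theorem 3.4** *Let $\dim H=\infty$, let $P\subset\mathbb R^m$ be any proper cone, and suppose that*
$$n:=\left\lfloor\frac{\Delta}{6r\varepsilon^2}\right\rfloor\ge2,\qquad k:=\left\lfloor\log_4\frac{G}{10d^{3/2}\varepsilon}\right\rfloor\ge1.$$
*Every resolvent method that finds an $\varepsilon$-solution of every problem in $\mathcal C(\Delta,G)$ makes at least $N:=dnk$ calls on one of them. This remains true for the subclass of affine vector variational inequalities on polytopes that have a weak solution within any prescribed positive distance of $u$.*

*Proof* Translate so that $u=0$. Multiplying $\Theta,\Delta,G$ and $\varepsilon$ by $r$, we may assume that $r=1$. Put $a=\sqrt{\Delta/3}$. Then
$$\frac{a}{\sqrt{2n-1}}>\varepsilon,\qquad\frac a{\sqrt n}\le2\varepsilon. \tag{8}$$
We shall answer $N$ calls, consistently with one problem in the class, so that $\|z-J_\lambda z\|>\varepsilon$ each time. This suffices: if a method stops after fewer than $N$ calls, we treat its output as one more call and apply Lemma 2.3(iii).

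Each queried weight receives its own block of coordinates. A skew-symmetric coupling confines each answer to the block of its weight, and a block gives information about the good weight only after $n$ calls.

**Step 1** *A scalar operator.* Let $f_1,\dots,f_n$ be the standard basis of $\mathbb R^n$, and let $S$ be the cyclic shift with $Sf_i=f_{i+1}$ for $i<n$ and $Sf_n=f_1$. Put
$$g(\zeta)=\tfrac14(\zeta-S\zeta)-af_1 .$$
The map $\zeta\mapsto\zeta-g(\zeta)$ is an affine bijection. Hence $\mathcal A(\zeta-g(\zeta))=g(\zeta)$ defines an affine operator $\mathcal A$ on $\mathbb R^n$.

Write $\gamma=\zeta-S\zeta$, so that $\langle\gamma,\zeta\rangle=\frac12\|\gamma\|^2$. Then $\langle\gamma/4,\zeta-\gamma/4\rangle=\|\gamma\|^2/16$, which shows that $\mathcal A$ is monotone. For $\xi=\zeta-g(\zeta)$, we have $\xi_n=\zeta_n-\gamma_n/4$ and $\gamma_1=\zeta_1-\zeta_n$. Therefore
$$\langle\mathcal A\xi,\xi\rangle+a\xi_n=\tfrac1{16}\|\gamma\|^2-\tfrac a2\gamma_1-\tfrac a4\gamma_n-a^2\ge-\tfrac94a^2. \tag{9}$$
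Moreover, the coordinates of $\mathcal A\xi$ always sum to $-a$.

Let $\Omega=\operatorname{diag}(1,\dots,1,n^{-1/2})$. For $\zeta\in\mathbb R^n$, let $\xi=\mathcal J\zeta$ be the unique point with $\xi_n\ge0$ such that
$$\langle\Omega\mathcal A(\Omega\xi)+\xi-\zeta,\ \xi'-\xi\rangle\ge0\quad\text{whenever }\xi'_n\ge0. \tag{10}$$
Being a resolvent, $\mathcal J$ is nonexpansive. Test (10) with $\xi'-\xi=\Omega^{-1}(1,\dots,1)$, which has norm $\sqrt{2n-1}$. By (8),
$$\|\zeta-\mathcal J\zeta\|\ge a/\sqrt{2n-1}>\varepsilon,\qquad\forall\zeta\in\mathbb R^n. \tag{11}$$
If $i<n$ and $\zeta$ is supported on the first $i-1$ coordinates, then $\zeta-g(\zeta)$ solves (10). In this case $\mathcal J\zeta$ is supported on the first $i$ coordinates. In particular $\mathcal J0=af_1$, so $\|\mathcal J\zeta\|\le\|\zeta\|+a$ for all $\zeta$.

**Step 2** *The family of problems.* Fix $0<\sigma\le a/(2N+2)$, as small as desired, and put
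$$M_1=(D+a)/\sigma,\qquad W=\Big\{w\in\mathbb R^N_+:\sum_jw_j\le\sigma\Big\}.$$
There is one block $q$ for each distinct queried weight $\lambda^q$, and one further block $*$ with a weight $\lambda^*=\mu$ that is never queried. The blocks are mutually orthogonal subspaces of $H$. Block $q$ has orthonormal coordinates $(\xi^q,w^q)\in\mathbb R^n\times\mathbb R^N$, and we write $s_q=\sum_jw^q_j$.

A block is *complete* once its weight has been called $n$ times, so at most $dk$ blocks are complete. Step 4 assigns to each complete block an affine function $h_q$ with
$$h_q(\lambda^q)=0,\qquad h_q(\mu)\ge1,\qquad|h_q|\le4d\,3^k\ \text{ on }B. \tag{12}$$
For the other blocks, set $h_q=0$.

Let $C$ be the polytope in the sum of the blocks defined by
$$w^q\in W,\qquad\|\xi^q\|_\infty\le M_1s_q,\qquad\xi^q_n\ge0\qquad\text{for all }q,$$
together with $\xi^*=0$ and $\xi_n^q=0$ for the blocks that never become complete. Define
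$$Ex=\sum_q\Omega\xi^q,\qquad\phi_\nu(x)=\frac a{\sqrt n}\sum_qh_q(\nu)\xi_n^q-\sigma\sum_{q,j}(N+2-j)w_j^q,$$
$$\omega_{qq'}(\nu)=M\,\frac{\|\nu-\lambda^{q'}\|^2-\|\nu-\lambda^q\|^2}{\|\lambda^q-\lambda^{q'}\|^2}\qquad(q\ne q'),$$
and
$$\Theta_\nu(x,y)=\langle\mathcal A(Ex),Ey-Ex\rangle+\phi_\nu(y)-\phi_\nu(x)+\sum_{q\ne q'}\omega_{qq'}(\nu)\,s_q(x)\,s_{q'}(y). \tag{13}$$

The constant $M$ is fixed before the first call, as follows. By (12), the restriction of $\phi_\nu$ to any one block has norm at most some $c_0$ that is known in advance. Put
$$c=c_0+D+\max_{\|\xi\|\le D+a}\|\mathcal A\xi\|,\qquad M=c\,(1+\sqrt nM_1)/\sigma .$$

Expression (13) is affine in $\nu$, so it is the scalarization of a unique $\mathbb R^m$-valued bifunction. Since $\omega_{qq'}=-\omega_{q'q}$, its last term is a skew-symmetric bilinear form. Thus (13) is an affine vector variational inequality satisfying (A1)–(A4).

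There are at most $N+1$ blocks, so (9) gives, for $x\in C$,
$$\Theta_\nu(x,0)\le\tfrac94a^2+(N+1)^2\sigma^2+\frac a{\sqrt n}\sum_{q\text{ complete}}(1-h_q(\nu))\,\xi^q_n .$$
The first two terms add up to at most $\Delta$. For $\nu=\mu$, the last term is nonpositive. For any $\nu\in B$, by (8), (12) and the Cauchy–Schwarz inequality, it is at most
$$2\varepsilon\cdot5d\,3^k\sqrt{dk}\,\|x\|\le10\,d^{3/2}4^k\varepsilon\|x\|\le G\|x\|.$$
Hence $(C,\Theta)\in\mathcal C(\Delta,G)$.

**Step 3** *The resolvents.* Consider the $i$th call with weight $\lambda^q$, at a point $z$ with $\|z\|\le D$. Let $(\zeta,\chi)$ be the coordinates of $z$ in block $q$. Step 4 ensures that
$$\zeta_j=0\quad\text{and}\quad\chi_j=0\qquad\text{for all indices }j\ge i. \tag{14}$$
Let $x$ vanish outside block $q$. In block $q$, let $\xi^q=\mathcal J\zeta$, and let $w^q$ be the projection onto $W$ of the vector $(\chi_j+(N+2-j)\sigma)_j$.

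This projection has the form $w_j^q=(\chi_j+(N+2-j)\sigma-\tau)_+$, where $\tau\ge0$, and $s_q(x)=\sigma$ if $\tau>0$. From $w_i^q\le\sigma$ and (14), we get $\tau\ge(N+1-i)\sigma>0$. Consequently,
$$s_q(x)=\sigma,\qquad w^q_j=0\quad\text{for }j>i.$$
By Step 1, also $\xi_j^q=0$ for $j>i$, and $\|\xi^q\|\le M_1\sigma$. Thus $x\in C$.

We claim that $x=J_{\lambda^q}z$. For $y\in C$, split
$$\Theta_{\lambda^q}(x,y)+\langle x-z,y-x\rangle$$
according to the blocks of $y-x$. The contribution of block $q$ is nonnegative by (10), the projection inequality and $h_q(\lambda^q)=0$. For $q'\ne q$, we have $\omega_{qq'}(\lambda^q)=M$, and the component $y^{q'}$ satisfies $\|y^{q'}\|\le(1+\sqrt nM_1)s_{q'}(y)$. The contribution of block $q'$ is therefore at least
$$M\sigma s_{q'}(y)-c\|y^{q'}\|\ge0.$$
This proves the claim, and (11) gives $\|z-x\|>\varepsilon$.

Now let $p$ have $w_1^*=\sigma$ and all other coordinates zero. It minimizes $\phi_\mu$ over the part of $C$ in block $*$. The same estimate for the other blocks gives $\Theta_\mu(p,y)\ge0$ for all $y\in C$. So $p$ is a weak solution with $\|p\|=\sigma$.

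**Step 4** *The adaptive choices.* At the $i$th call with weight $\lambda^q$, choose the basis vector of $w_i^q$ and, if $i\le n$, that of $\xi_i^q$. Take them orthogonal to each other, to all basis vectors already chosen, and to all query points so far, including the current one. After the last call, choose the remaining basis vectors in the same way. This gives (14). By Step 3, each answer involves only basis vectors that have already been chosen.

To construct the $h_q$, use the coordinates of Lemma 2.6 and maintain a box, initially $[0,1]^d$. When block $q$ becomes complete, take the next coordinate $t_l$ in cyclic order. Let $\rho$ be the length of the corresponding side of the box.

- If $t_l(\lambda^q)$ is at most the midpoint of that side, keep the upper third of the side and set $h_q=6(t_l-t_l(\lambda^q))/\rho$.
- Otherwise, keep the lower third and set $h_q=-6(t_l-t_l(\lambda^q))/\rho$.

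Then $h_q(\lambda^q)=0$ and $h_q\ge1$ on the new box. Each coordinate is used at most $k$ times, so $\rho\ge3^{1-k}$ and $|h_q|\le12d/\rho\le4d\,3^k$ on $B$. At the end, choose $\mu$ in the last box and different from every queried weight. This proves (12).

It remains to check the free values. At any time, the points available for such queries lie in the blocks already created, and have $\xi^q_n=0$ in each block that is not yet complete. At these points, (13) depends only on choices already made. Hence all answers agree with the final problem. $\square$

We now give some consequences.

**Corollary 3.5** *Let $\dim H=\infty$, $\Delta\ge12r\varepsilon^2$ and $G\ge1600\,m^3\varepsilon$. Let $N^*$ be the least worst-case number of calls with which a resolvent method finds $\varepsilon$-solutions on $\mathcal C(\Delta,G)$. For every proper cone $P$,*
$$\frac1{34}\,(m-1)\frac{\Delta}{r\varepsilon^2}\ln\frac G\varepsilon\ \le\ N^*\ \le\ 8\,(m-1)\frac{\Delta}{r\varepsilon^2}\ln\frac G\varepsilon .$$

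*Proof* In Theorem 3.4, we have $n\ge\Delta/(12r\varepsilon^2)$ and $k\ge\frac12\log_4(G/\varepsilon)$. The two factors of (6) are at most $2.1\,\Delta/(r\varepsilon^2)$ and $3.6\,d\ln(G/\varepsilon)$. $\square$

Next, let $\Phi:C\to\mathbb R^m$ be continuous and $P$-convex, and let $\Psi_1,\dots,\Psi_m:C\to H$. Consider the mixed problem
$$\Theta(x,y)=\big(\langle\Psi_ix,y-x\rangle\big)_{i=1}^m+\Phi(y)-\Phi(x). \tag{15}$$
Assume that $\Psi_\lambda=\sum_i\lambda_i\Psi_i$ is $\frac1L$-inverse strongly monotone for every $\lambda\in B$, that is,
$$\langle\Psi_\lambda x-\Psi_\lambda y,x-y\rangle\ge\tfrac1L\|\Psi_\lambda x-\Psi_\lambda y\|^2. \tag{16}$$
The term $e\langle\Psi x,y-x\rangle$ of [2] is the case in which $\Psi_\lambda$ does not depend on $\lambda$. Assumptions (A1)–(A4) hold. Writing $b=\Psi_\lambda x-\Psi_\lambda y$, we also have
$$\langle\Psi_\lambda x-\Psi_\lambda y,u-x\rangle\le\langle b,u-y\rangle-\tfrac1L\|b\|^2\le\tfrac L4\|u-y\|^2. \tag{17}$$

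**Corollary 3.6** *Under (16), suppose that problem (15) has a weak solution $p$, and let $p\in EP(\mu)$. Then Theorem 3.2 and Remark 3.3 apply, for some finite $G$, with any positive*
$$\Delta\ge\Theta_\mu(p,u)+\tfrac L4\|u-p\|^2 .$$

*Proof* Since $\Theta_\mu(p,x)\ge0$,
$$\Theta_\mu(x,u)\le\Theta_\mu(x,u)+\Theta_\mu(p,x)=\Theta_\mu(p,u)+\langle\Psi_\mu x-\Psi_\mu p,u-x\rangle.$$
Now use (17). $\square$

For $C=H$ and $\Phi=0$, a pair $(x,\lambda)$ is an $\varepsilon$-solution exactly when $\|\Psi_\lambda x\|\le\varepsilon$. Resolvents can then be replaced by *evaluations* $x\mapsto(\Psi_1x,\dots,\Psi_mx)$, and the dependence on $m$ can be removed at the price of a larger exponent.

**Theorem 3.7** *Let $C=H$ and $\Phi=0$, and assume (16). Suppose that there is a weak solution within distance $R$ of $u$, and put $\kappa=LR/\varepsilon$. An $\varepsilon$-solution can be found with either of the following numbers of evaluations:*

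(i) *$(\lceil\kappa^2\rceil+1)\big(1+6(m-1)\ln_+(2G/\varepsilon)\big)$, where $G=\max_{\lambda\in B}\|\Psi_\lambda u\|$;*

(ii) *$K^2+K+1$, where $K=\lceil2\kappa^2\rceil$. This number is independent of $m$, $P$ and $G$.*

*Proof* Choose $p$ and $\mu$ with $\Psi_\mu p=0$ and $\|p-u\|\le R$. For any $\frac1L$-inverse strongly monotone $\Psi$, apply (5) with $J=I-\Psi/L$ and $r=1/L$. Then $v_j=\Psi z_j$, and
$$n\|\Psi z_{n+1}\|^2\le L\langle\Psi z_{n+1},u-z_{n+1}\rangle,\qquad\|z_{n+1}-u\|\le\frac{2n}{L}\|\Psi u\|. \tag{18}$$
The first inequality is Lemma 2.7(i). The second holds because nonexpansiveness of $2J-I$ gives $\|z_{j+1}-u\|\le\|z_j-u\|+2\|\Psi u\|/L$.

(i) We may assume that $G>0$. Let $n=\lceil\kappa^2\rceil$. For the current centroid $\lambda$, compute $z=z_{n+1}$ with $\Psi=\Psi_\lambda$. Stop if $\|\Psi_\lambda z\|\le\varepsilon$. Otherwise cut with $\ell(\nu)=\langle\Psi_\nu z,u-z\rangle$. In that case (17), (18) and monotonicity give
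$$\ell(\lambda)>\frac{n\varepsilon^2}{L},\qquad\ell(\mu)\le\frac{LR^2}4\le\frac{n\varepsilon^2}{4L},\qquad\ell(\nu)\le\langle\Psi_\nu u,u-z\rangle\le\frac{2nG^2}L\quad(\nu\in B).$$
Hence Lemma 2.5 applies with $\delta=\min\{1,\varepsilon^2/(4G^2)\}$.

(ii) Put $y_0=u$. For $k=0,\dots,K-1$, let
$$\nu_k\in\operatorname*{argmin}_{\nu\in B}\big\|y_k-\tfrac1L\Psi_\nu y_k-u\big\|,\qquad y_{k+1}=y_k-\tfrac1L\Psi_{\nu_k}y_k .$$
The vector $b=\Psi_\mu y_k/L$ satisfies $\langle b,y_k-u\rangle\ge\|b\|^2-R\|b\|$ by (16). Comparing $\nu_k$ with $\mu$, we obtain
$$\|y_{k+1}-u\|^2\le\|y_k-u\|^2-\|b\|^2+2R\|b\|\le\|y_k-u\|^2+R^2 .$$
Thus $\|y_k-u\|^2\le kR^2$. Define
$$\lambda=\frac1K\sum_{k<K}\nu_k,\qquad\bar g=\frac1K\sum_{k<K}\Psi_{\nu_k}y_k=\frac LK(u-y_K),$$
so that $\|\bar g\|\le LR/\sqrt K$. Averaging (17) over the pairs $(\nu_k,y_k)$ gives
$$\langle\Psi_\lambda z-\bar g,u-z\rangle\le LKR^2/8,\qquad\forall z\in H.$$
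Now use (18) with $\Psi=\Psi_\lambda-\bar g$ and $n=K^2$. It yields $\|\Psi_\lambda z_{n+1}-\bar g\|\le LR/\sqrt{8K}$. Therefore
$$\|\Psi_\lambda z_{n+1}\|\le(1+8^{-1/2})LR/\sqrt K\le\varepsilon.\qquad\square$$

Our last theorem shows that a bound independent of $m$ cannot have exponent below $2$. It also shows that the split and fixed point constraints considered in [2] cannot be added at a cost polynomial in $m$ when weak solutions are sought.

Let $H=\mathbb R^d\times\ell_2$, $u=0$ and $A(c,y)=y$. The condition $Ax=0$ is a split feasibility constraint. It also says that $x$ is a fixed point of the projection $I-A^*A$.

**Theorem 3.8** *In this space, consider the problems of Theorem 3.7 for any proper cone $P$, and a deterministic method that makes at most $N$ evaluations and outputs $x$.*

(i) *If it always achieves $\min_{\lambda\in B}\|\Psi_\lambda x\|\le\varepsilon$, then $N+2\ge(\kappa/2)^{2(m-1)/(m+1)}$.*

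(ii) *Suppose that it achieves both $\min_{\lambda\in B}\|\Psi_\lambda x\|\le\varepsilon$ and $\|Ax\|\le\varepsilon/L$ whenever there is a weak solution $p$ with $\|p\|\le R$ and $Ap=0$. Then $N+2\ge(\kappa/4)^{m-1}$.*

*Proof* Put $a=R(N+2)^{-1/d}$. Given orthonormal $f_1,\dots,f_{N+1}\in\ell_2$ and $h\in\mathbb R^d$ with $\|h\|\le R$, define
$$Sy=\sum_{i=1}^N\langle y,f_i\rangle f_{i+1},\qquad T(c,y)=\big(0,\ Sy+\min\{a,\|c-h\|\}f_1\big).$$
Since $Sy\perp f_1$, the mapping $T$ is nonexpansive. Fix an affine map $w:B\to\mathbb R^d$ whose image contains the ball of radius $LR/2$ about $0$, and set
$$\Psi_\lambda=\tfrac L2(I-T)-(w(\lambda),0).$$
Then (16) holds. The point $p=(h,0)$ satisfies $Ap=0$, and $\Psi_\mu p=0$ when $w(\mu)=Lh/2$.

Regard the output as query $N+1$. At the $k$th query $(c_k,y_k)$, choose $f_k$ orthogonal to $y_1,\dots,y_k$ and to the earlier $f_i$. Answer as if $\|c_k-h\|\ge a$. This answer involves only $f_1,\dots,f_k$. By a volume comparison, $N+1$ balls of radius $a$ cannot cover the ball of radius $R$. So at the end there is an $h$ consistent with all the answers.

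For the output $x=(c,y)$ and every $\lambda\in B$,
$$\|\Psi_\lambda x\|\ge\tfrac L2\|y-Sy-af_1\| .$$
The inner product of $y-Sy-af_1$ with $f_1+\dots+f_{N+1}$ equals $-a$. In case (i), this gives $\varepsilon\ge La/(2\sqrt{N+2})$. In case (ii), we have $\|y\|\le\varepsilon/L$, so $\varepsilon\ge La/2-\varepsilon$. Substituting the value of $a$ proves both claims. $\square$

**Remark 3.9** For the problems of Theorem 3.7, the best exponent of $\kappa$ that is valid uniformly in $m$ lies between $2$ and $4$. We have not determined it. Our lower bounds concern deterministic methods only.

## 4 Numerical example

The following instance of Algorithm 3.1 can be followed in closed form.

**Example 4.1** Let $H=C=\mathbb R^2$, $P=\mathbb R^2_+$, $e=(1,1)$, $u=0$ and $r=1$. In (15), take $\Phi=0$ and
$$\Psi_1(s,w)=(-\tfrac13,\ w),\qquad\Psi_2(s,w)=(\tfrac23,\ w-3).$$
For $\lambda=(1-t,t)$, we have $\Psi_\lambda(s,w)=(t-\frac13,\ w-3t)$. Only $t=\frac13$ gives a solvable scalar problem, and the weak solutions form the line $w=1$. There is no strong solution, and (2) has no solution for any $z$.

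The weight $t=\frac13$ has gap $\Delta=\frac14$. With $b=t-\frac13$, a run generates
$$x_j=\Big(-jb,\ 3t-\frac{3t}{2j}\Big),\qquad v_j=\Big(b,\ -\frac{3t}{2j}\Big),\qquad\Theta_\lambda(x_j,u)=jb^2+\frac{9t^2(2j-1)}{4j^2}.$$
It ends when the last quantity exceeds $\frac12$. These formulas give the following values.

| Run | $t$ | Length | Last iterate | Last $\lVert v_j\rVert$ | Remaining interval |
|---|---|---|---|---|---|
| 0 | $1/2$ | 1 | $(-0.17,\ 0.750)$ | 0.7683 | $[0,\ 1/2]$ |
| 1 | $1/4$ | 72 | $(6.00,\ 0.745)$ | 0.0835 | $[1/4,\ 1/2]$ |
| 2 | $3/8$ | 287 | $(-11.96,\ 1.123)$ | 0.0417 | $[1/4,\ 3/8]$ |
| 3 | $5/16$ | 1152 | $(24.00,\ 0.937)$ | 0.0208 | $[5/16,\ 3/8]$ |

Every weight used is dyadic, so none of the scalar problems that the method visits has a solution. Nevertheless, from run 1 on, the final residual halves each time the work is multiplied by about four, as Theorem 3.2(i) predicts. The first coordinate is unbounded, which shows that boundedness of $C$ cannot simply be dropped from Theorem 3.2(ii).
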